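# The Price of Blinding Is a Traveling Salesman Tour

Claude

*Autonomous unpublished manuscript*

## Abstract

In the blinded bandit of Dekel, Hazan and Koren, a player who changes arms loses one round of feedback, and regret $O(\sqrt{kT\log k})$ is attainable with $k$ arms and $T$ rounds. We let the blind period depend arbitrarily on the arm left and the arm entered. When these durations obey the directed triangle inequality, we prove that the minimax regret is $\min\{T,\sqrt{\tau T}\}$ up to logarithmic factors, where $\tau$ is the length of the shortest traveling salesman tour of the arms. A corresponding formula holds for all durations at long horizons. The logarithmic factors do not depend on $T$ and disappear when the durations are equal. Earlier methods charge every switch the longest duration, and their bounds can be larger by nearly $\sqrt k$. Our algorithm applies to general adaptive feedback. As a consequence, we classify all feedback rules of finite memory and answer the open questions of Dekel, Hazan and Koren for such rules.

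## 1 Introduction

In the *adversarial multi-armed bandit* [4], an environment fixes in advance a loss in $[0,1]$ for each of $k$ arms on each of $T$ rounds. A randomized player picks one arm per round and sees only the loss it pays. Its *regret* is the amount by which its expected total loss exceeds that of the best arm. For $T\ge k$, the optimal regret has order $\sqrt{kT}$ [3, 4].

Dekel, Hazan and Koren [9] introduced the *blinded bandit*, in which the loss is hidden on every round on which the player switches arms. Their main theorem bounds the regret by $6\sqrt{kT\log k}$. The best bound we know of since then comes from work of Cesa-Bianchi et al. [6] on composite feedback. Their algorithm holds an arm for a block of rounds and ignores the feedback at the start of the block. It therefore has regret $O(\sqrt{DkT})$ whenever $D$ consecutive plays of an arm suffice to restore feedback.

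Both results treat all switches alike. In practice, a sensor settles quickly after a small adjustment and slowly after a large one, and a furnace heats faster than it cools. We therefore assign a *settling time* $d(i,j)$ to each move from arm $i$ to arm $j$, and ask which property of the matrix $d$ determines the regret.

The answer is the length $\tau$ of the shortest tour of the arms. Suppose that $d$ obeys the triangle inequality, and let $\Delta$ be the ratio of its largest and smallest off-diagonal entries. We prove that for all $T\ge\tau$ the minimax regret satisfies

$$
\frac{c\,\sqrt{\tau T}}{\log(2\Delta)}\;\le\;R^*(T)\;\le\;C\sqrt{\tau T}\,\log\big(2\min\{k,\Delta\}\big),
$$

with universal constants $c,C>0$. Here are three cases.

| Settling times | Bound from [6] | This paper |
|---|---|---|
| $d\equiv m+1$ ($m$ blind rounds) | $O(\sqrt{(m+1)kT})$ | $\Theta(\sqrt{(m+1)kT})$ |
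| $d(i,j)=d_j$ | $O(\sqrt{kT\max_j d_j})$ | $\widetilde\Theta\big(\sqrt{T\sum_j d_j}\big)$ |
| $d(i,j)=1+\lvert i-j\rvert$ | $O(k\sqrt T)$ | $\widetilde\Theta(\sqrt{kT})$ |

The first row with $m=1$ is the game of [9]. The upper bound in that row is already implied by [6], and we have not optimized constants. In the last row a typical switch blinds the player for order $k$ rounds, yet the regret is within a logarithm of that of the ordinary bandit.

The obstacle in the upper bound is that a tour dictates which arms are played, and for how long, while a $\sqrt T$ guarantee leaves almost no freedom to depart from the learner's distribution. We show that short tours of subsets of arms can be packed underneath *any* distribution while still giving accurate loss estimates. For the lower bound, we use the integrality gap of the asymmetric traveling salesman problem to find a cut that the player's observations seldom cross.

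The packing argument applies well beyond settling times. It gives regret $O(\sqrt{kT})$ when feedback arrives only on switches, and it leads to a classification of finite-memory rules that includes rules with regret $\Theta(T^{2/3})$. These questions were posed in [9].

Section 2 defines the games, and Section 3 presents the algorithm and its guarantee. Section 4 proves the characterization by tours, and Section 5 treats rules of finite memory. Section 6 discusses related models and what remains open.

## 2 Problem Setting

Let $\mathcal K=\{1,\dots,k\}$ with $k\ge2$. The environment fixes $\ell_1,\dots,\ell_T:\mathcal K\to[0,1]$ before play begins, and the player chooses $x_t\in\mathcal K$ on round $t$. A known *feedback rule* determines from the actions taken so far which losses are shown. The regret is

$$
R(T)=\mathbb E\Big[\sum_{t=1}^T\ell_t(x_t)\Big]-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).
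$$

The minimax regret $R^*(T)$ is the infimum over players of the supremum of $R(T)$ over loss sequences.

**Settling times.** Let $d$ be a matrix of positive integers with $d(j,j)\le d(i,j)$ for all $i,j$. It defines the game in Figure 1. The choice $d\equiv1$ gives the ordinary bandit, and $d\equiv2$ gives the blinded bandit of [9].

> One arm is *calibrated* at any time, starting with a fixed arm. On round $t$:
>
> 1. The player chooses $x_t$ and pays $\ell_t(x_t)$.
> 2. Let $i$ be the calibrated arm. If $x_t$ was played on each of the last $d(i,x_t)$ rounds, counting round $t$, then $\ell_t(x_t)$ is observed and $x_t$ becomes the calibrated arm.
> 3. Otherwise nothing is observed.

*Figure 1: The blinded bandit with settling times.*

Write $D=\max_{i\ne j}d(i,j)$, $\delta=\min_{i\ne j}d(i,j)$ and $\Delta=D/\delta$. For $S\subseteq\mathcal K$ with $|S|\ge2$, let $\operatorname{tour}(S)$ be the least $d$-length of a closed walk that stays in $S$ and visits all of $S$. Define

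$$
\tau=\max_{|S|\ge2}\operatorname{tour}(S).
$$

Then $\max\{D,k\delta\}\le\tau\le kD$. If $d$ obeys the triangle inequality, shortcutting shows that $\tau=\operatorname{tour}(\mathcal K)$.

**General rules.** A *probe* of length $L$ is a word $w\in\mathcal K^L$, together with a set of arms that it *reveals* and an offset $o_w(i)\in\{1,\dots,L\}$ for each revealed arm $i$. It must have the following property. For every $u\ge0$ and every earlier history, playing $w$ on rounds $u+1,\dots,u+L$ tells the player $\ell_{u+o_w(i)}(i)$ for each revealed $i$, by the end of round $u+L$.

Let $1\le n\le k$. A rule is *$(n,L)$-coverable* if, for every arm $a$ and every nonempty $S\subseteq\mathcal K\setminus\{a\}$, there are at most $n$ probes of length $L$ such that

- each of them plays only arms of $S\cup\{a\}$ and reveals $a$;
- every arm of $S$ is revealed by at least one of them.

For example, the words $(a,a,i,i)$ show that the game of [9] is $(k,4)$-coverable.

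## 3 Algorithm

We start from follow-the-regularized-leader with Tsallis entropy [1, 3]. For $\beta\in(0,\frac12]$ and $\eta>0$, it maps a cumulative loss estimate $Z$ to the distribution

$$
P(Z)=\operatorname*{argmin}_{p}\Big\{\eta\langle Z,p\rangle-\frac{1}{\beta(1-\beta)}\sum_i p(i)^{1-\beta}\Big\},
$$

which has full support. Our tuning of $\beta$ follows the approach of Eldowa et al. [10] to feedback graphs.

Fix an $(n,L)$-coverable rule and put $\kappa=n^{1-\beta}/\beta$, so that $\kappa\ge2$. A *design* $\lambda$ assigns nonnegative weights to probes of length $L$. Its load and its observation rates are

$$
\operatorname{load}_\lambda(i)=\sum_w\lambda(w)\frac{|\{j:w_j=i\}|}{L},
\qquad
q_\lambda(i)=\sum_{w\text{ reveals }i}\lambda(w).
$$

Given a distribution $p$, let

$$
\bar p(i)=\min\{p(i),1-p(i)\},
\qquad
V(\lambda)=\sum_{i:\,p(i)\le1/2}\frac{p(i)^{1+\beta}}{q_\lambda(i)}.
$$

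Lemma 2 below constructs a design with

$$
\operatorname{load}_\lambda\le p,\qquad q_\lambda\ge\bar p/8,\qquad V(\lambda)\le20\kappa. \tag{1}
$$

The first inequality implies that the weights sum to at most one.

Divide time into epochs $I_e=\{eL+1,\dots,(e+1)L\}$ for $e\ge0$, and let $N=\lceil T/L\rceil-1$. Draw independent Bernoulli variables $b_{-1},\dots,b_N$ of mean $1/3$, and set

$$
g_e=b_e(1-b_{e-1})(1-b_{e-2}),\qquad 1\le e\le N.
$$

If $g_e=1$, we call $I_{e-1}\cup I_e\cup I_{e+1}$ *window $e$*. Distinct windows are disjoint. Scheduling updates by a local pattern of coin flips is an idea of [9], extended in [6].

> **Algorithm 1: PACKED PROBES**
>
> Set $Z=0$ and $p=P(Z)$. On rounds outside all windows, draw $x_t\sim p$. In window $e$:
>
> 1. Compute a design $\lambda$ satisfying (1) for $p$.
> 2. Select probe $w$ with probability $\lambda(w)$, and no probe with the remaining probability. Independently draw $u$ uniformly from $\{(e-1)L,\dots,(e+1)L-1\}$.
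> 3. Play the selected probe, if any, on rounds $u+1,\dots,u+L$.
> 4. On every other round $t$ of the window, draw $x_t$ with probabilities proportional to $p-\mu_t$. Here $\mu_t(i)$ is the probability, before the draws in step 2, that a probe is running on round $t$ and plays $i$.
> 5. At the end of the window, set $Z\leftarrow Z+z_e$ and $p\leftarrow P(Z)$, with $z_e$ defined below.

Let $\chi_i$ indicate that a probe was selected, that it reveals $i$, and that $t_i=u+o_w(i)$ lies in $I_e$. If all coordinates of $p$ are at most $1/2$, set

$$
z_e(i)=\frac{2\chi_i\,\ell_{t_i}(i)}{q_\lambda(i)}.
$$

If instead $p(h)>1/2$ for some arm $h$, set

$$
z_e(h)=1,\qquad
z_e(i)=\frac{2\chi_i\,\ell_{t_i}(i)}{q_\lambda(i)}+\frac{2\chi_h\,(1-\ell_{t_h}(h))}{q_\lambda(h)}\quad(i\ne h).
$$

A term whose indicator vanishes is zero. Estimating one minus the loss of a dominant arm is a device used for feedback graphs by Zimmert and Lattimore [18].

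**Theorem 1.** *For every $(n,L)$-coverable rule and every loss sequence, Algorithm 1 with*

$$
\beta=\frac1{2+\ln(k/n)},\qquad \eta=\frac13\sqrt{\frac{Lk^\beta}{Tn^{1-\beta}}}
$$

*satisfies*

$$
R(T)\le125\,\big(2+\ln(k/n)\big)\sqrt{nLT}.
$$

The proof uses five lemmas. The first builds a design that respects a single weighted combination of the load constraints.

**Lemma 1.** *For every distribution $p$ of full support and every positive price vector $\pi$, there is a design $\lambda^\pi$ with*

$$
\langle\pi,\operatorname{load}_{\lambda^\pi}\rangle\le\langle\pi,p\rangle,
\qquad q_{\lambda^\pi}\ge\bar p/4,
\qquad V(\lambda^\pi)\le10\kappa.
$$

*Proof.* Rescale so that $\langle\pi,p\rangle=1$. Let $a$ be a cheapest arm, so that $\pi(a)\le1$. Partition the other arms into

$$
S_0=\{i\ne a:\pi(i)\le2\},\qquad S_j=\{i:2^j<\pi(i)\le2^{j+1}\}\quad(j\ge1).
$$

We have $p(S_j)\le2^{-j}$ for all $j\ge0$, by Markov's inequality when $j\ge1$. For each nonempty $S_j$, take the probes that coverability provides for $S_j$ and $a$. Assign each arm of $S_j$ to one of these probes that reveals it. Give probe $w$ the weight $m_w/4$, where $m_w$ is the $p$-mass assigned to it.

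A probe for $S_j$ plays only arms of price at most $2^{j+1}$. Hence

$$
\langle\pi,\operatorname{load}_{\lambda^\pi}\rangle
\le\frac14\sum_{j\ge0}2^{j+1}p(S_j)
\le\frac14\big(2+2\langle\pi,p\rangle\big)=1.
$$

An arm $i$ assigned to $w$ has rate at least $m_w/4\ge p(i)/4$. Every probe reveals $a$, so the rate of $a$ is $(1-p(a))/4$. This proves the second claim.

The arms assigned to $w$ satisfy $\sum_i p(i)^{1+\beta}\le m_w^{1+\beta}$, so they contribute at most $4m_w^\beta$ to $V$. Each $S_j$ has at most $n$ probes. By concavity,

$$
\sum_w m_w^\beta\le\sum_{j\ge0}n^{1-\beta}p(S_j)^\beta
\le\frac{n^{1-\beta}}{1-2^{-\beta}}\le2\kappa,
$$

where we used $1-2^{-\beta}\ge\beta/2$. Arm $a$ contributes only if $p(a)\le1/2$, and then at most $4$. Thus $V\le8\kappa+4\le10\kappa$. ∎

We meet all the load constraints together by the packing method of Garg and Könemann [12].

**Lemma 2.** *For every $p$ of full support, a design satisfying (1) can be computed with $O(k\log k)$ applications of Lemma 1.*

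*Proof.* Let $\Lambda=2\log_2k$, and start from $v=0\in\mathbb R^k$. In each step put

$$
\pi(i)=2^{v(i)}/p(i),\qquad r(i)=\operatorname{load}_{\lambda^\pi}(i)/p(i),
$$

and replace $v$ by $v+\alpha r$, with step size $\alpha=1/\max_i r(i)$. Stop when the step sizes sum to $\Lambda$, shortening the last step if necessary.

Since $2^x\le1+x$ on $[0,1]$, Lemma 1 gives

$$
\sum_i2^{v(i)+\alpha r(i)}
\le\sum_i2^{v(i)}+\alpha\langle\pi,\operatorname{load}_{\lambda^\pi}\rangle
\le(1+\alpha)\sum_i2^{v(i)}.
$$

Therefore $2^{v(i)}\le k\exp(\Lambda)$ throughout, which implies $v(i)\le2\Lambda$. Every step but the last raises some coordinate by one, so there are at most $2\Lambda k+1$ steps.

Output $\lambda=(2\Lambda)^{-1}\sum\alpha\lambda^\pi$, where the sum is over the steps. Its load on $i$ is $p(i)v(i)/(2\Lambda)\le p(i)$. Moreover, $2\lambda$ is a convex combination of designs from Lemma 1. The other two bounds follow because $q_\lambda$ is linear in $\lambda$, while $V$ is convex and homogeneous of degree $-1$. ∎

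We next record the standard properties of the regularizer. Write $\mathbf e_x$ for the point mass at $x$.

**Lemma 3.** *If $z\ge0$, $p=P(Z)$ and $p'=P(Z+z)$, then*

$$
p(i)-p'(i)\le\eta\,p(i)^{1+\beta}z(i)\qquad\text{for all }i. \tag{2}
$$

*For nonnegative vectors $z^1,z^2,\dots$, iterates $p^j=P(z^1+\dots+z^{j-1})$ and any arm $x$,*

$$
\sum_j\langle p^j-\mathbf e_x,z^j\rangle
\le\frac{2k^\beta}{\eta\beta}+\eta\sum_j\sum_i p^j(i)^{1+\beta}z^j(i)^2. \tag{3}
$$

*Proof.* The optimality conditions give $p'(i)^{-\beta}=p(i)^{-\beta}+\beta\eta z(i)-\theta$ for a scalar $\theta$. We have $\theta\ge0$, since otherwise every coordinate would decrease. Thus

$$
p'(i)\ge p(i)\big(1+\beta\eta z(i)p(i)^\beta\big)^{-1/\beta}\ge p(i)\big(1-\eta z(i)p(i)^\beta\big),
$$

which is (2). The regularizer takes values in $[-2k^\beta/\beta,0]$. The be-the-leader inequality [7, Lemma 3.1] therefore gives $\sum_j\langle p^{j+1}-\mathbf e_x,z^j\rangle\le2k^\beta/(\eta\beta)$. Add $\sum_j\langle p^j-p^{j+1},z^j\rangle$ and apply (2). ∎

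For the analysis, set all losses after round $T$ to zero and let the algorithm complete its last window. Let $y_e=L^{-1}\sum_{t\in I_e}\ell_t$.

**Lemma 4.** *Condition on all the variables $b_j$ and on the history before window $e$. Then $x_t$ has law $p$ on every round of the window. The vector $\mathbb E z_e-y_e$ has equal coordinates, we have $\mathbb E z_e(i)\le2$ for all $i$, and*

$$
\mathbb E\sum_i p(i)^{1+\beta}z_e(i)^2\le U:=33+80\kappa. \tag{4}
$$

*Proof.* A given position of a probe falls on round $t$ for at most one of the $2L$ shifts. Hence $\mu_t\le\operatorname{load}_\lambda/2\le p/2$, and step 4 is well defined. That step is used with probability $1-\|\mu_t\|_1$, so the law of $x_t$ is $\mu_t+(p-\mu_t)=p$.

For each offset and each $t\in I_e$, exactly one allowed shift places that offset on round $t$. Thus

$$
\mathbb P(\chi_i=1,\ t_i=t)=\frac{q_\lambda(i)}{2L}.
$$

It follows that $2\chi_i\ell_{t_i}(i)/q_\lambda(i)$ has mean $y_e(i)$ and second moment at most $2/q_\lambda(i)$. With $1-\ell$ in place of $\ell$, the mean is $1-y_e(i)$ and the same second-moment bound holds.

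If there is no dominant arm, then $\mathbb Ez_e=y_e$ and the left side of (4) is at most $2V(\lambda)$. If $p(h)>1/2$, then $\mathbb Ez_e(i)=y_e(i)+1-y_e(h)$ for every $i$, including $h$. In this case (1) bounds the left side of (4) by

$$
1+4V(\lambda)+\frac{4(1-p(h))}{q_\lambda(h)}\le33+80\kappa.\qquad∎
$$

The last lemma passes from windows to the whole game, in the manner of [9, Lemma 2].

**Lemma 5.** *For all $\beta\in(0,\frac12]$ and $\eta>0$,*

$$
R(T)\le L+\frac{27Lk^\beta}{2\eta\beta}+\eta T(U+2).
$$

*Proof.* Let $p_e$ be the value of $p$ during epoch $e$, and let $x$ be a best arm. Epoch $0$ costs at most $L$. By Lemma 4,

$$
R(T)\le L+L\sum_{e=1}^N\mathbb E\langle p_{e-1}-\mathbf e_x,y_e\rangle
+L\sum_{e=1}^N\mathbb E\langle p_e-p_{e-1},y_e\rangle. \tag{5}
$$

At most one update separates $p_{e-1}$ from $p_e$. Since both are distributions and $y_e\in[0,1]^k$,

$$
\langle p_e-p_{e-1},y_e\rangle\le\sum_i\big(p_{e-1}(i)-p_e(i)\big)^+.
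$$

By (2) and Lemma 4, the expectation of the right side is at most $2\eta$.

The distribution $p_{e-1}$ depends only on the variables $b_j$ with $j\le e-3$ and on the draws in the corresponding windows. It is therefore independent of $g_e$, whose mean is $4/27$. When $g_e=1$, it is the distribution used throughout window $e$. The coordinates of $p_{e-1}-\mathbf e_x$ sum to zero, so Lemma 4 gives

$$
\mathbb E\langle p_{e-1}-\mathbf e_x,y_e\rangle
=\tfrac{27}4\,\mathbb E\big[g_e\langle p_{e-1}-\mathbf e_x,z_e\rangle\big],
$$

where $z_e=0$ if $g_e=0$. By (3) and (4), the sum of these terms is at most $27k^\beta/(2\eta\beta)+\eta NU$. Substitute into (5) and use $NL\le T$. ∎

*Proof of Theorem 1.* We may assume $L\le T$, since otherwise the bound exceeds $T$. As $\kappa\ge2$, we have $U+2\le100\kappa$. Lemma 5 and the choice of $\eta$ give

$$
R(T)\le L+\frac{74}{\beta}\sqrt{nLT\,(k/n)^\beta}.
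$$

The theorem follows from $(k/n)^\beta\le\exp(1)$ and $L\le\sqrt{nLT}/(2\beta)$. ∎

## 4 Blinded Bandits with Settling Times

We now return to the game of Figure 1. Put

$$
\Gamma=2+\ln(kD/\tau),\qquad\text{so that}\qquad 2\le\Gamma\le2+\ln\min\{k,\Delta\}.
$$

**Theorem 2.** *There is a universal constant $c>0$ such that the following hold.*

*(a) For every matrix $d$ and every $T$,*

$$
R^*(T)\le310\,\Gamma\sqrt{\tau T}.
$$

*(b) If $d$ obeys the triangle inequality, or if $T\ge D^2\tau$, then*

$$
R^*(T)\ge\frac{c\,\min\{T,\sqrt{\tau T}\}}{\log_2(2\Delta)}.
$$

*(c) If $d$ is symmetric and obeys the triangle inequality, then also*

$$
R^*(T)\ge c\,\min\big\{T,\sqrt{\tau T/\Gamma}\big\}.
$$

The upper bound comes from cutting tours into probes.

**Lemma 6.** *The game with settling times $d$ is $(\lceil\tau/D\rceil,3D)$-coverable.*

*Proof.* Fix $a$ and $S$. If $|S|\ge2$, take a closed walk $v_0,\dots,v_m=v_0$ through $S$, of length at most $\tau$, that stays in $S$ and has distinct consecutive vertices. Let $\sigma_j<\tau$ be the length of its first $j$ steps, for $j<m$. Group $v_0,\dots,v_{m-1}$ by the value of $\lfloor\sigma_j/D\rfloor$. This gives at most $\lceil\tau/D\rceil$ arcs, each of length less than $D$. If $|S|=1$, use one arc with one vertex.

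The probe for an arc plays $a$ for $D$ rounds and the first vertex of the arc for $D$ rounds. It then plays each later vertex $v_j$ for $d(v_{j-1},v_j)$ rounds. Whatever the history, each of the first two stretches ends in an observation. Each later stretch starts with $v_{j-1}$ calibrated, so it too ends in an observation. Repeat the last arm to reach length $3D$. ∎

Under the triangle inequality, one constant-factor approximate tour of $\mathcal K$ [17] supplies all these walks by shortcutting. The algorithm then takes time polynomial in $k$ and $D$ per round, at the cost of a constant factor in the regret.

For the lower bound we use the constant integrality gap of the Held–Karp relaxation. It was established by Svensson, Tarnawski and Végh [16], and the following version is due to Traub and Vygen.

**Theorem 3** (Traub and Vygen [17]). *Let $\zeta$ be a nonnegative circulation on the complete directed graph on $S$. If at least one unit of flow enters every nonempty proper subset of $S$, then*

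$$
\operatorname{tour}(S)\le22\sum_{i\ne j}d(i,j)\zeta(i,j).
$$

Our losses are a variant of the multiscale Gaussian construction of Dekel, Ding, Koren and Peres [8]. We restart the noise in independent blocks, as Gan [11] also does.

Fix $S\subseteq\mathcal K$ and positive integers $s$ and $H$. For each $h=0,\dots,H-1$, partition the positive integers into consecutive intervals of length $2^hs$. Call all these intervals *dyadic*, the shortest ones *cells*, and the longest ones *blocks*. Give each dyadic interval $J$ an independent variable $\xi_J\sim\mathcal N(0,1/H)$, and let

$$
W_t=\sum_{J\ni t}\xi_J\sim\mathcal N(0,1).
$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $\emptyset\ne A\subsetneq S$, $\epsilon\in(0,1]$ and $\sigma\in\{-1,0,1\}$, let $\mathbb P_\sigma$ be the law of the game with losses

$$
\ell_t(i)=
\begin{cases}
\frac12\Phi\big(W_t+\sigma\epsilon\,\mathbb 1_{i\in A}\big),&i\in S,\\
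1,&i\notin S.
\end{cases}
$$

Note that $\mathbb P_0$ depends on neither $A$ nor $\epsilon$.

In each block, list the observations of arms of $S$ in order of time. A *visit* to $A$ is a maximal run of consecutive entries of such a list that belong to $A$. Let $N_A$ be the total number of visits.

**Lemma 7.** *Suppose that no cell can contain both an observation of an arm of $A$ and an observation of an arm of $S\setminus A$. If a player has $\mathbb E_0N_A\le\nu$, where $\nu\ge1$, then on some loss sequence its regret is at least*

$$
\frac{\phi(3)}{30}\cdot\frac{T}{H\sqrt\nu}.
$$

*Proof.* Condition on the player's random seed. Within a cell, all observations of arms of $S$ have the same value. Keep only the first, and invert $\Phi/2$. This gives records

$$
Y_j=W_{t_j}+\sigma\epsilon f_j,\qquad f_j=\mathbb 1_{x_{t_j}\in A}.
$$

The records determine everything that the player sees. The first $j-1$ records determine whether a $j$th record exists and, if so, its time and arm.

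For a realized sequence of times, let $G$ be the matrix with entries $G_{jJ}=\mathbb 1_{t_j\in J}$, and put $\Sigma=GG^\top/H$. The times lie in distinct cells, so $\Sigma$ is invertible. Since each time is a function of earlier records, the conditional law of $Y_j$ is given by ordinary Gaussian regression. Its variance $s_j^2$ does not depend on $\sigma$. Its mean under $\mathbb P_\sigma$ exceeds its mean under $\mathbb P_0$ by $\sigma\epsilon r_j$, where

$$
r_j=f_j-\Sigma_{j,<j}\,\Sigma_{<j,<j}^{-1}\,f_{<j}.
$$

The Cholesky factorization gives $\sum_jr_j^2/s_j^2=f^\top\Sigma^{-1}f$. Apply the chain rule and average over the seed. For $\sigma=\pm1$, the relative entropy between the laws of the player's transcript is

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\sigma)=\frac{\epsilon^2}{2}\,\mathbb E_0\big[f^\top\Sigma^{-1}f\big]. \tag{6}
$$

Consider the cells from the first to the last observation of a visit. They lie in one block, and every record in them belongs to that visit. Their union splits into at most $2H$ disjoint dyadic intervals, at most two of each length. Let $\alpha$ be the indicator vector of the intervals obtained from all visits. Then $G\alpha=f$ and $\|\alpha\|^2\le2HN_A$. Since $G^\top(GG^\top)^{-1}G$ is an orthogonal projection,

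$$
f^\top\Sigma^{-1}f\le H\|\alpha\|^2\le2H^2N_A.
$$

Take $\epsilon=1/(3H\sqrt\nu)$. Then (6) is at most $1/9$. By Pinsker's inequality, both total variation distances are at most $1/4$. Thus, on every round,

$$
\mathbb P_1(x_t\in A)+\mathbb P_{-1}(x_t\notin A)\ge\tfrac12.
$$

Under $\mathbb P_1$ the arms of $S\setminus A$ are optimal on every round, and under $\mathbb P_{-1}$ the arms of $A$ are. When $|W_t|\le2$, any other arm costs at least $\epsilon\phi(3)/2$ more. Also, $\mathbb P_\sigma(|W_t|>2)<1/20$. The two expected regrets therefore sum to at least

$$
T\cdot\frac{\epsilon\phi(3)}2\Big(\frac12-\frac1{10}\Big)=\frac{\epsilon\phi(3)T}{5}.
$$

One of them is at least half of this, and so is the regret on some realization of the losses. ∎

The next lemma finds a set with few visits. Let $F$ be the number of rounds with $x_t\notin S$.

**Lemma 8.** *Let $\operatorname{tour}(S)=\tau$, $s=\delta$ and $H=1+\lceil\log_2\Delta\rceil$. If $\mathbb E_0F\le T/D$, then some nonempty $A\subsetneq S$ satisfies*

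$$
\mathbb E_0N_A\le132\max\{1,T/\tau\}.
$$

*Proof.* Fix $a\in S$. For each block that meets $\{1,\dots,T\}$, form a closed walk that starts at $a$, follows the block's list of observations, and returns to $a$. Omit steps from an arm to itself. Let $\zeta(i,j)$ be the expected total number of steps from $i$ to $j$ under $\mathbb P_0$. Then $\zeta$ is a circulation.

Blocks have length at least $D$, so there are at most $T/D+1$ walks. The added initial and final steps cost at most $2T+2D$ in total. Any other step joins observations of arms $i\ne j$ at times $t<t'$. If no observation lies between them, the rules of the game force $t'-t\ge d(i,j)$. Such steps cost at most $T$ in total. Otherwise an arm outside $S$ was played between $t$ and $t'$, and steps of this kind cost at most $DF$ in total. Hence

$$
\sum_{i\ne j}d(i,j)\zeta(i,j)\le4T+2D\le6\max\{T,\tau\}.
$$

Let $\omega$ be the least flow entering a nonempty proper subset of $S$. If $\omega>0$, Theorem 3 applied to $\zeta/\omega$ gives $\omega\le132\max\{1,T/\tau\}$. This bound is trivial if $\omega=0$. A set and its complement receive the same flow, so we can choose a minimizing set $A$ that avoids $a$. Each step into $A$ then begins exactly one visit, and each visit begins with such a step. Thus $\mathbb E_0N_A=\omega$. ∎

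*Proof of Theorem 2.* (a) Apply Theorem 1 with $n=\lceil\tau/D\rceil$ and $L=3D$, as Lemma 6 allows. We have $n\le k$, $k/n\le kD/\tau$ and $nL\le6\tau$. Finally, $125\sqrt6<310$.

(b) Fix a player and take $S,s,H$ as in Lemma 8. Under the triangle inequality choose $S=\mathcal K$, so that $F=0$. Observations of distinct arms are at least $\delta$ rounds apart, so the hypothesis of Lemma 7 on cells holds for every $A$. If $\mathbb E_0F\le T/D$, Lemmas 7 and 8 give the claim.

Otherwise we are in the case $T\ge D^2\tau$. Under $\mathbb P_0$ all arms of $S$ are optimal, and each play outside $S$ costs at least $1/2$ more. The expected regret is then at least $T/(2D)\ge\sqrt{\tau T}/2$.

(c) Let $m_1\ge\dots\ge m_{k-1}$ be the edge lengths of a minimum spanning tree. Choose $j$ to maximize $jm_j$, and call the maximum $Q$. Deleting the $j$ longest edges leaves $j+1$ components. By minimality of the tree, arms in different components are at distance at least $m_j$.

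Take $S=\mathcal K$, $s=m_j$ and $H=1$. Each cell contains observations from at most one component. Some component $A$ therefore satisfies

$$
\mathbb E_0N_A\le\frac{\lceil T/m_j\rceil}{j+1}\le\frac TQ+1.
$$

Lemma 7 gives regret $\Omega(\min\{T,\sqrt{QT}\})$.

It remains to compare $Q$ with $\tau$. Traversing the tree twice is a tour, and $Q\le kD$. Hence

$$
\tau\le2\sum_i m_i\le2\int_0^k\min\{D,Q/x\}\,dx=2Q\big(1+\ln(kD/Q)\big).
$$

With $\rho=\tau/Q$, this reads $\rho\le2(\Gamma-1+\ln\rho)$. Since $2\ln\rho\le\rho/2+1$, we get $\rho\le4\Gamma$. That is, $Q\ge\tau/(4\Gamma)$. ∎

## 5 Adaptive Feedback with Finite Memory

A *rule of memory $M$* is a map $\mathcal O$ from $\mathcal K^M$ to subsets of $\mathcal K$. On round $t\ge M$ the player sees $\ell_t(i)$ for each $i\in\mathcal O(x_{t-M+1},\dots,x_t)$, and on earlier rounds it sees nothing. Call the rule *observable* if every arm belongs to some $\mathcal O(w)$. Call it *pairwise observable* if, for all distinct arms $i,j$, some $w\in\{i,j\}^M$ has $i\in\mathcal O(w)$.

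For $M=1$ these rules are the feedback graphs classified by Alon et al. [2]. Theorem 1 supplies the upper bound that extends their classification to every memory. The lower bounds below adapt their argument.

**Theorem 4.** *Fix a rule of memory $M$. As $T\to\infty$,*

$$
R^*(T)=
\begin{cases}
\Theta(\sqrt T)&\text{if the rule is pairwise observable},\\
\Theta(T^{2/3})&\text{if it is observable but not pairwise observable},\\
\Theta(T)&\text{if it is not observable}.
\end{cases}
$$

*In the first case, $R^*(T)\le250\sqrt{2MkT}$ for every $T$.*

*Proof.* A pairwise observable rule is $(k,2M)$-coverable. Indeed, for each $i\in S$, concatenate a word over $\{a,i\}$ that reveals $a$ with one that reveals $i$. Theorem 1 gives the upper bound. The lower bound $\Omega(\sqrt T)$ holds even with full information [7].

An observable rule has a probe of length $L=kM$ that reveals every arm. Modify Algorithm 1 so that its design always puts weight $\gamma$ on this probe alone, and so that step 4 draws from $p$. The law of each action is then within $\gamma$ of $p$ in total variation. The estimates have the same means as in Lemma 4, and (4) holds with $U=8/\gamma$. The proof of Lemma 5 applies with an additional term $\gamma T$. Taking $\beta=1/2$, $\gamma=T^{-1/3}$ and $\eta=T^{-2/3}$ gives regret $O(T^{2/3})$.

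Now suppose that no word over $\{i,j\}$ reveals $i$, where $i\ne j$. Give $j$ the constant loss $1/2$, and give all arms outside $\{i,j\}$ the loss $1$. Under $\mathbb P_\pm$, give $i$ independent Bernoulli losses of mean $1/2\pm\epsilon$, with $\epsilon=T^{-1/3}/(6\sqrt M)$. Let $F$ count the plays outside $\{i,j\}$. Arm $i$ is observed at most $MF$ times.

If $\mathbb E_+F>T^{2/3}$, the expected regret under $\mathbb P_+$ is at least $T^{2/3}/2$. Otherwise, since each observation of $i$ contributes at most $16\epsilon^2$, the relative entropy between the transcripts is at most $16\epsilon^2MT^{2/3}=4/9$. Their total variation distance is then below $1/2$, and the two expected regrets sum to at least

$$
\epsilon\sum_{t=1}^T\big(\mathbb P_+(x_t=i)+\mathbb P_-(x_t\ne i)\big)\ge\frac{\epsilon T}2=\Omega(T^{2/3}).
$$

If some arm $i$ is never revealed, use the same construction with $\epsilon=1/4$. The two transcripts have the same law, so the regret is $\Omega(T)$. ∎

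Two examples answer the specific questions in [9].

- Suppose that the player sees its loss only when $x_t\ne x_{t-1}$. This rule is pairwise observable with $M=2$, so its minimax regret is $O(\sqrt{kT})$. For $T\ge k$ this matches the ordinary bandit lower bound [4].
- Take three arms, and show the player its loss only when $x_t\equiv x_{t-1}+1\pmod3$. Every arm can be observed, but no word over $\{1,2\}$ reveals arm $1$. This game has oblivious losses and minimax regret $\Theta(T^{2/3})$.

## 6 Discussion and Open Problems

In the ordinary bandit, the factor $k$ in $\sqrt{kT}$ is the time needed to look at every arm once. Theorem 2 shows that this interpretation survives blinding, up to logarithms, even for asymmetric settling times. Algorithm 1 uses only the observations that its probes guarantee. Its bound therefore also holds when the feedback during a blind period is present but arbitrarily corrupted.

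The geometry of switching has been studied before in models that charge for movement. Koren, Livni and Mansour [13] relate regret under metric movement costs to covering numbers. Simchi-Levi and Xu [15] connect stochastic bandits with a switching budget to traveling salesman problems. Gan [11] determines the exact rate for unit switching costs, and Cesa-Bianchi et al. [5] classify feedback graphs with such costs. For adversarial bandits, these charges lead to regret of order $T^{2/3}$ up to logarithms. Movement is free in our game, and the tour length determines the coefficient of $\sqrt T$.

Three questions remain. First, our bounds differ by logarithmic factors for uneven settling times. Some logarithm is needed in the generality of Theorem 1, since full information is $(1,1)$-coverable and has regret of order $\sqrt{T\log k}$. We do not know which factors are needed in Theorem 2. Second, without the triangle inequality our lower bound assumes $T\ge D^2\tau$. At shorter horizons a player may profit from shortcuts through poor arms, and the optimal rate is open. Third, Theorem 4 identifies the exponent of $T$ for every finite-memory rule, but it does not determine the coefficient for each rule.
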